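# Fair Classification with Noisy Protected Attributes: A Short Proof of the Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-page proof of the accuracy and fairness guarantees of Celis, Huang, Keswani and Vishnoi for classification with randomly flipped protected attributes. A single union bound replaces their hierarchy of $\varepsilon$-nets. The proof treats non-binary attributes and linear-fractional metrics directly, and it improves the constants. We also show that the published statement is false when its relaxation parameter is too large, and that our failure exponent is optimal up to an absolute constant near the threshold where this happens.

## 1 Introduction

A fair classifier should perform similarly on the groups defined by a protected attribute. When the recorded attribute contains errors, a constraint imposed on the recorded groups need not hold for the true ones. Celis, Huang, Keswani and Vishnoi [1] study the case in which each attribute is flipped according to a known $p\times p$ matrix $H$. Their program, DFair, uses the inverse of $H^\top$ to estimate the true group statistics and imposes the fairness constraint on these estimates.

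Their main theorem [1, Theorem 3.3] involves $N$ samples, a family of classifiers of VC-dimension $t$, and four further parameters: a fairness threshold $\tau$, a relaxation $\delta$, a lower bound $\lambda$ on the group masses of the best fair classifier $f^\star$, and a measure $M\ge1$ of the noise. It asserts that, except with probability

$$
O\!\left(p\,\exp\!\left(-\frac{\lambda^2\delta^2N}{60000M^2}+t\ln\frac{50M}{\lambda\delta}\right)\right),\tag{1}
$$

an optimizer of DFair has empirical risk at most that of $f^\star$ and has fairness at least $\tau-3\delta$ on the true groups.

The proof in [1] sorts the unfair classifiers into classes at doubly exponential scales. It builds a net for each class, transfers constraint violations from the net to the class, and bounds the nets by Haussler's packing theorem [5]. This is carried out for binary statistical rate and then adapted to the general case. We show that the theorem has a much more direct explanation.

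### 1.1 Our contributions

We prove the theorem for all $p$ and all linear-fractional metrics at once (Theorem 3.2). We obtain $\tau-2\delta$ in place of $\tau-3\delta$, $5000$ in place of $60000$, and $2\sqrt p$ in place of $O(p)$.

The statement in [1] needs one correction. It allows every $\delta\in(0,1)$, but its fairness conclusion is false for $M\delta\ge\lambda$ (Example 3.4). The argument written out in [1, Section 5] uses a net of radius $(\lambda/M-2\delta)/5$, and so presupposes $M\delta<\lambda/2$. For DFair exactly as defined in [1], we prove the accuracy conclusion for every $\delta\in(0,1)$, and the following about fairness.

| Range | Fairness conclusion |
|---|---|
| $M\delta\le0.9\lambda$ | Holds as stated, with the better constants above. |
| $0.9\lambda<M\delta<\lambda$ | Holds with $10(\lambda-M\delta)$ in place of $\lambda$ in the probability. The resulting exponent is optimal up to an absolute constant (Appendix A). |
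| $M\delta\ge\lambda$ | Can fail with constant probability, however large $N$ is. |

If the lower bound $\lambda-M\delta$ in DFair is replaced by $\max\{\lambda-M\delta,\lambda/10\}$, both conclusions hold with the better constants for every $\delta\in(0,1)$.

### 1.2 Techniques

We apply concentration to the numerators and denominators of the estimated group performances, and take ratios only afterwards. Each numerator and denominator is an unbiased average of independent terms of range at most $M$. It depends on a classifier only through the labels that the classifier gives to the $N$ samples. One union bound over these labelings therefore makes all the estimates accurate together. On that event the rest is arithmetic, and fair and unfair classifiers need no separate treatment.

The one obstacle is that the number of labelings grows with $N$, whereas the factor $(50M/\lambda\delta)^t$ in (1) does not. We bound the number of labelings by $\rho^{-2t}e^{\rho^2N}$, where $\rho=\lambda\delta/(50M)$. Hoeffding's inequality absorbs the factor $e^{\rho^2N}$. Since a probability is at most its square root, we can then reduce $\rho^{-2t}$ to $\rho^{-t}$, which is exactly the factor in (1).

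### 1.3 Related work

**Noise-tolerant fair classification.** The model, the program and the guarantee are due to [1], and we know of no other proof of that guarantee. Lamy et al. [7] handle binary attributes by rescaling an additive fairness tolerance. Mozannar, Ohannessian and Srebro [9] invert a randomized-response channel to estimate and reduce additive disparities. For subset selection, Mehrotra and Celis [8] also combine concentration of group counts with feasibility of the true optimum.

**Stability of ratio constraints.** The closest argument to ours is that of Celis, Mehrotra and Vishnoi [3], who study adversarial perturbations. They observe that a lower bound on group masses makes the fairness ratio of every feasible classifier stable. Lemma 3.6 is this observation in our setting, and a version for a single classifier is in [1, Lemma 3.6]. The guarantee in [3] concerns a different program, and its error does not vanish as $N$ grows, so it does not imply the theorem proved here.

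**Unbiased estimators and uniform convergence.** Viewing inversion of the noise as an unbiased correction of each sample is the method of Natarajan et al. [10], extended to general channels by van Rooyen and Williamson [14]. The union bound over labelings goes back to Vapnik and Chervonenkis [15]. Our contribution is to show that these standard ideas suffice, including for the precise form of (1).

## 2 The model

We use the model of [1]. Fix a dataset $S=\{s_a=(x_a,z_a,y_a)\}_{a\in[N]}$ with features $x_a\in\mathcal X$, protected attributes $z_a\in[p]$ and labels $y_a\in\{0,1\}$. Fix also a family $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and a loss $L$, and write $R(f)=\frac1N\sum_a L(f,s_a)$ for the empirical risk. As in [1, Appendix C.2], the loss does not use the protected attribute, so $R$ is the same on clean and noisy data.

**Definition 2.1 (Group performance and fairness [1, 2]).** A metric associates to each $f\in\mathcal F$ two events $\xi(f),\xi'(f)\subseteq[N]$, determined by $S$ and the predictions $(f(x_a))_{a\in[N]}$. For $i\in[p]$, put

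$$
u_i(f)=\frac{|\{a\in\xi(f)\cap\xi'(f):z_a=i\}|}{N},\qquad
w_i(f)=\frac{|\{a\in\xi'(f):z_a=i\}|}{N}.
$$

The performance on group $i$ is $q_i(f)=u_i(f)/w_i(f)$, and the fairness of $f$ is $\Omega(f)=\min_iq_i(f)/\max_iq_i(f)$.

For statistical rate, $\xi=(f=1)$ and $\xi'=[N]$. For false discovery rate, $\xi=(y=0)$ and $\xi'=(f=1)$. Given $\tau\in[0,1]$, let $f^\star$ be an optimizer of

$$
\min_{f\in\mathcal F}R(f)\quad\text{s.t.}\quad\Omega(f)\ge\tau.\tag{TargetFair}
$$

**Definition 2.2 (Flipping noise).** Let $H\in[0,1]^{p\times p}$ be invertible, with each row summing to $1$. Independently for each $a$, the learner sees an attribute $\hat z_a$ in place of $z_a$, where $\Pr[\hat z_a=j]=H_{z_aj}$.

The condition $H_{ii}>1/2$ of [1] implies invertibility. All probabilities below are over this noise.

**Definition 2.3 (VC-dimension).** A family $\mathcal G$ of subsets of $[N]$ *shatters* $T\subseteq[N]$ if every subset of $T$ has the form $G\cap T$ with $G\in\mathcal G$. The VC-dimension of $(S,\mathcal F)$ is the largest size of a set shattered by the family of sets $\{a:f(x_a)=1\}$, $f\in\mathcal F$.

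## 3 Framework and theoretical results

We make the same assumption as [1].

**Assumption 1.** For a given $\lambda\in(0,1/2)$, we have $u_i(f^\star)\ge\lambda$ for all $i\in[p]$.

### 3.1 The optimization framework

Let $A=(H^\top)^{-1}$ and $M=\max_i\sum_j|A_{ij}|$. Then $M\ge1$, because $1=\sum_jA_{ij}H_{ij}\le M$. Define the vectors $\hat u(f)$ and $\hat w(f)$ like $u(f)$ and $w(f)$, with the condition $\hat z_a=i$ in place of $z_a=i$. The denoised estimates are

$$
\tilde u(f)=A\hat u(f),\qquad \tilde w(f)=A\hat w(f),\qquad \Gamma_i(f)=\frac{\tilde u_i(f)}{\tilde w_i(f)}.
$$

**Definition 3.1 (Denoised program with floor $\kappa$).** For $\delta\in(0,1)$ and $\kappa\in\mathbb R$, the program is

$$
\min_{f\in\mathcal F}R(f)\quad\text{s.t.}\quad
\min_i\tilde u_i(f)\ge\kappa,\qquad
\min_i\Gamma_i(f)\ge(\tau-\delta)\max_i\Gamma_i(f).\tag{DFair}
$$

The program of [1, Definition 3.1] is the case $\kappa=\lambda-M\delta$. When all $\Gamma_i(f)$ are positive, the second constraint says that $\tilde\Omega(f)\ge\tau-\delta$, where $\tilde\Omega(f)=\min_i\Gamma_i(f)/\max_i\Gamma_i(f)$.

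### 3.2 Main theorem: Performance of Program DFair

**Theorem 3.2 (Performance of Program DFair).** *Let Assumption 1 hold, and let $(S,\mathcal F)$ have VC-dimension $t$. Let $\delta\in(0,1)$ and $\kappa\le\lambda-\lambda\delta/50$. With probability at least*

$$
1-2\sqrt p\,\exp\!\left(-\frac{\lambda^2\delta^2N}{5000M^2}+t\ln\frac{50M}{\lambda\delta}\right),\tag{2}
$$

*both of the following hold.*

*(a) The classifier $f^\star$ is feasible for DFair. Hence every optimizer $f^\Delta$ satisfies $R(f^\Delta)\le R(f^\star)$.*

*(b) If $\kappa\ge\lambda/10$, then every feasible $f$, and in particular $f^\Delta$, satisfies $\Omega(f)\ge\tau-2\delta$.*

**Remark 3.3 (Choice of the floor).** The floor $\kappa=\lambda-M\delta$ always satisfies $\kappa\le\lambda-\lambda\delta/50$. It is at least $\lambda/10$ exactly when $M\delta\le0.9\lambda$. In that range, Theorem 3.2 implies [1, Theorem 3.3].

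If $0<\kappa<\lambda/10$, then Assumption 1 also holds with $10\kappa$ in place of $\lambda$. Applying the theorem with that value gives both conclusions, except with probability

$$
2\sqrt p\,\exp\!\left(-\frac{\kappa^2\delta^2N}{50M^2}+t\ln\frac{5M}{\kappa\delta}\right).\tag{3}
$$

The floor $\max\{\lambda-M\delta,\lambda/10\}$ meets both conditions of the theorem for every $\delta\in(0,1)$. So does $\lambda-\lambda\delta/20$, which is the floor $\lambda-\varepsilon M$ displayed in [1, Section 6] for the value of $\varepsilon$ used in the proof there.

**Example 3.4 (The fairness claim fails for $M\delta\ge\lambda$).** Let $p=2$ and $H_{12}=H_{21}=\eta\in(0,1/2)$, so that $M=1/(1-2\eta)$ and $A\mathbf 1=\mathbf 1$. Suppose that $\kappa=\lambda-M\delta\le0$ and $\tau>3\delta$. One such choice is $\eta=1/4$, $\lambda=0.1$, $\delta=0.05$, $\tau=0.8$.

Use statistical rate and the 0–1 loss, on a dataset with distinct features and $N/2$ samples in each group. Let $g$ accept exactly two samples, both in group 1, and set $y_a=g(x_a)$. Let $\mathcal F$ consist of $g$ and the constant classifier $1$. Then $t=1$ and $\Omega(g)=0$. Thus $f^\star$ is the constant classifier, and Assumption 1 holds.

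With probability $2\eta(1-\eta)$, exactly one of the two accepted samples is flipped. In that case $\tilde u(g)=(1/N,1/N)$. By the law of large numbers, $\tilde w(g)\to(1/2,1/2)$ in probability as $N\to\infty$. So $g$ is feasible with probability at least $2\eta(1-\eta)-o(1)$. Whenever $g$ is feasible it is the unique optimizer, and $\Omega(f^\Delta)=0<\tau-3\delta$. The bound (1), however, tends to $0$.

**Remark 3.5 (Several attributes and metrics).** Suppose that there are $k$ fairness constraints, each with its own attribute, noise matrix, metric and threshold, and that Assumption 1 holds for each. Let $p$ and $M$ denote the largest values among them. The proof below applies to each constraint, so the failure probability is multiplied by at most $k$. This gives the extension in [1, Section 6].

### 3.3 Proof overview of Theorem 3.2

Call the noise *$\varepsilon$-good* if

$$
|\tilde u_i(f)-u_i(f)|\le\varepsilon\quad\text{and}\quad|\tilde w_i(f)-w_i(f)|\le\varepsilon\qquad\text{for all }f\in\mathcal F,\ i\in[p].
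$$

The first lemma says that good noise preserves the fairness of any classifier whose group masses are not too small. The second says that the noise is good with high probability.

**Lemma 3.6 (Stability of the fairness ratio).** *Suppose that the noise is $\varepsilon$-good for some $\varepsilon>0$, and that $u_i(f)\ge4\varepsilon/\delta$ for all $i$. Then all $\Gamma_i(f)$ are defined and positive, and $|\tilde\Omega(f)-\Omega(f)|\le\delta$.*

**Lemma 3.7 (Uniform accuracy of the estimates).** *Let $\varepsilon\in(0,1]$ and $\rho=\varepsilon/M$. The noise is $\varepsilon$-good with probability at least $1-2\sqrt p\,\rho^{-t}e^{-\rho^2N/2}$.*

Assumption 1 lets us apply Lemma 3.6 to $f^\star$, which gives (a). The floor lets us apply it to every feasible classifier, which gives (b).

## 4 Proofs for Section 3

We use two textbook facts.

**Fact 4.1 (Hoeffding [6]).** *If $V_1,\dots,V_N$ are independent and each takes values in an interval of length $M$, then $\Pr\big[|\frac1N\sum_a(V_a-\mathbb EV_a)|>\varepsilon\big]\le2e^{-2\varepsilon^2N/M^2}$ for every $\varepsilon>0$.*

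**Fact 4.2 (Sauer–Shelah [12, 13]).** *If $(S,\mathcal F)$ has VC-dimension $t$, then $\mathcal F$ induces at most $\sum_{k\le t}\binom Nk$ labelings of the samples.*

For completeness, we recall Pajor's proof [11] of Fact 4.2. It suffices to show that a family $\mathcal G$ shatters at least $|\mathcal G|$ sets. A family with one member shatters $\emptyset$. Otherwise, split $\mathcal G$ into two parts according to an element $a$ that lies in some members but not all, and apply induction to each part. A set $T$ shattered by either part avoids $a$ and is shattered by $\mathcal G$. If both parts shatter $T$, then $\mathcal G$ also shatters $T\cup\{a\}$. So $\mathcal G$ shatters at least as many sets as the two counts added together.

### 4.1 Proof of Lemma 3.6

Since $w_i(f)\ge u_i(f)\ge4\varepsilon/\delta$, both $\tilde u_i(f)/u_i(f)$ and $\tilde w_i(f)/w_i(f)$ lie in $[1-\delta/4,\,1+\delta/4]$. Therefore

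$$
c\le\frac{\Gamma_i(f)}{q_i(f)}\le\frac1c,\qquad\text{where } c=\frac{1-\delta/4}{1+\delta/4}\ge1-\frac\delta2 .
$$

It follows that each of $\Omega(f)$ and $\tilde\Omega(f)$ is at least $c^2\ge1-\delta$ times the other. Both are at most $1$, so they differ by at most $\delta$. ∎

### 4.2 Proof of Lemma 3.7

Fix $f$ and $i$. By definition,

$$
\tilde w_i(f)=\frac1N\sum_{a\in\xi'(f)}A_{i\hat z_a},
$$

and $\tilde u_i(f)$ is the same sum taken over $\xi(f)\cap\xi'(f)$. The terms are independent, and

$$
\mathbb E\,A_{i\hat z_a}=\sum_jA_{ij}H_{z_aj}=(AH^\top)_{iz_a}=\mathbf 1[z_a=i].
$$

So the two sums have means $w_i(f)$ and $u_i(f)$. Each term takes values in an interval of length $M$, because $|A_{ij}-A_{ij'}|\le|A_{ij}|+|A_{ij'}|\le M$ for $j\ne j'$. By Fact 4.1, with absent terms set to zero, each sum misses its mean by more than $\varepsilon$ with probability at most $2e^{-2\rho^2N}$.

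The $2p$ sums depend on $f$ only through its labeling of the samples. By Fact 4.2 and $\rho\le1$, the number of labelings is at most

$$
\sum_{k\le t}\binom Nk\le\rho^{-2t}\sum_{k=0}^N\binom Nk\rho^{2k}=\rho^{-2t}(1+\rho^2)^N\le\rho^{-2t}e^{\rho^2N}.
$$

By the union bound, the probability $P$ that the noise is not $\varepsilon$-good satisfies $P\le4p\,\rho^{-2t}e^{-\rho^2N}$. Since $P\le1$, we conclude that $P\le\sqrt P\le2\sqrt p\,\rho^{-t}e^{-\rho^2N/2}$. ∎

### 4.3 Proof of Theorem 3.2

Set $\varepsilon=\lambda\delta/50$, so that $4\varepsilon/\delta=4\lambda/50$. By Lemma 3.7, the noise is $\varepsilon$-good with probability at least (2). Assume that it is.

(a) For every $i$ we have $u_i(f^\star)\ge\lambda$, and hence $\tilde u_i(f^\star)\ge\lambda-\varepsilon\ge\kappa$. Since $\lambda\ge4\varepsilon/\delta$, Lemma 3.6 gives $\tilde\Omega(f^\star)\ge\Omega(f^\star)-\delta\ge\tau-\delta$. Thus $f^\star$ is feasible.

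(b) If $f$ is feasible, then $u_i(f)\ge\kappa-\varepsilon\ge\lambda/10-\lambda/50=4\varepsilon/\delta$ for every $i$. Lemma 3.6 gives $\Omega(f)\ge\tilde\Omega(f)-\delta\ge\tau-2\delta$. ∎

## 5 Conclusion, limitations & future work

The guarantees for the denoised program follow from one concentration event and one estimate on ratios. The proof also identifies the role of the floor: it is what turns small additive errors into small relative errors, and the fairness guarantee can fail without it.

Like [1], we assume that the flips are independent, that $H$ is known and that the program is solved exactly. We have not optimized the constants. In particular, we have not located the exact value of $M\delta/\lambda$, between $0.9$ and $1$, at which the constant $60000$ in (1) ceases to be valid. The failure exponent in that range is determined only up to an absolute constant. It would be interesting to know how much it improves for particular metrics, such as statistical rate.

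## A Analysis of the influence of a small floor

This appendix is not used in the proof of Theorem 3.2. It shows that the exponent $\kappa^2\delta^2N/M^2$ in (3) has the right order.

**Proposition A.1 (Lower bound on the failure probability).** *Let $p=2$ and $H_{12}=H_{21}=\eta\in[1/4,1/2)$. Fix $\tau=1$, $\lambda\le1/4$, $0<\delta<1/8$ and $0<\kappa\le1/40$. For every sufficiently large $N$ divisible by $4$, there is an instance with $t=1$ that satisfies Assumption 1 and has*

$$
\Pr\big[\Omega(f^\Delta)\le\tau-4\delta\big]\ge\exp\!\left(-\frac{2000\,\kappa^2\delta^2N}{M^2}\right).
$$

The hypotheses include every case with $\lambda\le1/4$ and $0<\kappa=\lambda-M\delta<\lambda/10$, since here $M\ge2$. In particular, (1) is also false for $0<\lambda-M\delta\le\lambda/11000$.

*Proof.* Use false discovery rate and the 0–1 loss. Write $N=4m$, and divide the samples, which have distinct features, into three blocks.

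- $B_0$ has $m$ samples with label $0$, of which $b_0=\lfloor(1-8\delta)\kappa N\rfloor$ are in group 2.
- $B_1$ has $m$ samples with label $1$, of which $b_1=\lceil\kappa N\rceil$ are in group 2.
- $C$ has $2m$ samples with label $0$, half of them in each group.

Let $g$ accept exactly $B_0\cup B_1$, and let $\mathcal F=\{g,1-g\}$. Then $t=1$ and $R(g)=1/4<R(1-g)$. We have $q_1(g)\ge1/2$ and $q_2(g)=b_0/(b_0+b_1)\le(1-8\delta)/(2-8\delta)$, so

$$
\Omega(g)\le\frac{1-8\delta}{1-4\delta}\le1-4\delta.
$$

Also $\Omega(1-g)=1$ and $u_i(1-g)=1/4$. Hence $f^\star=1-g$, and Assumption 1 holds.

Let $\ell=\lceil\eta m+\kappa N/M\rceil$. Let $E$ be the event that each of $B_0$ and $B_1$ has exactly $\ell$ samples reported in group 2. On $E$, for large $N$,

$$
\tilde u_2(g)=\frac{M(\ell-\eta m)}N\in\Big[\kappa,\ \kappa+\frac MN\Big],\qquad
\tilde u_1(g)=\frac14-\tilde u_2(g)\ge\kappa,\qquad
\tilde w(g)=2\tilde u(g).
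$$

Thus $g$ is feasible on $E$, and so $f^\Delta=g$.

To bound $\Pr[E]$, we use the following estimate, valid for $n\ge1$, $\pi\in(0,1)$ and integers $0\le k\le n$:

$$
\Pr[\mathrm{Bin}(n,\pi)=k]\ge\frac{e^{-n\,\mathrm{KL}(k/n\,\|\,\pi)}}{(n+1)^2}\ge\frac1{(n+1)^2}\exp\!\left(-\frac{(k-\pi n)^2}{n\pi(1-\pi)}\right).\tag{4}
$$

The first inequality is [4, Theorem 11.1.4], and the second follows from $\ln x\le x-1$.

The number of samples of $B_y$ reported in group 2 is the sum of independent variables $\mathrm{Bin}(b_y,1-\eta)$ and $\mathrm{Bin}(m-b_y,\eta)$. Its mean is $\eta m+b_y/M$. In each block, require the first variable to equal its mean rounded down, and the second to bring the total to $\ell$. For large $N$, all four required values are attainable.

Three of these values are within $O(1)$ of their means. The fourth, that of $\mathrm{Bin}(m-b_0,\eta)$, exceeds its mean by $8\delta\kappa N/M+O(1)$. Since $m-b_0\ge N/5$ and $\eta(1-\eta)\ge3/16$, four applications of (4) give

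$$
\Pr[E]\ge N^{-8}\exp\!\left(-\frac{5120}{3}\cdot\frac{\kappa^2\delta^2N}{M^2}-O(1)\right).
$$

As $5120/3<2000$, the claim follows for large $N$. ∎
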